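# THE EXACT COST OF STRONG MIXING IN SEMI RECURSIVE ESTIMATION OF A CONDITIONAL DISTRIBUTION FUNCTION AT ALMOST EVERY CURVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We estimate a Hölder conditional distribution function from a stationary sequence of curves and scalar responses. The only assumption on the dependence is $\alpha(n)\le cn^{-a}$, with $a>0$ arbitrary (and $c\ge4(3a)^a$ for the lower bounds). From $a$ and the marginal law of the curves we construct an *effective small ball probability*. In any separable semi metric space where small ball probabilities decay faster than every power, its reciprocal gives, with the exact exponent, the sample size needed at almost every curve under the least favourable dependence. A reweighted semi recursive estimator, which uses $a$ and the marginal law, attains this bound. For Gaussian curves in a Hilbert space with eigenvalues $\lambda_l\sim Al^{-\gamma}$, $n$ dependent observations are worth, in the worst case, exactly $n^{\theta(a)}$ independent ones, with an explicit $\theta(a)<1$. For Brownian curves in $L^2[0,1]$, $\theta(a)$ decreases to $9\Gamma(1/4)^4/(512\pi)=0.9668\ldots$ as $a\downarrow0$.

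*2020 Mathematics Subject Classification.* 62G05, 62G20, 62R10, 60G10.

*Key words and phrases.* Semi recursive kernel estimator, conditional distribution, functional data, strong mixing, minimax risk, small ball probability.

## 1. INTRODUCTION

Nonparametric estimation with a functional covariate is governed by the small ball probability $\phi_x(r)$. Among $n$ independent curves, about $n\phi_x(r)$ lie within distance $r$ of $x$. This count determines the rates of the kernel estimators of Ferraty and Vieu [11] and Ferraty, Laksaci and Vieu [10], and the lower bounds of Mas [14] and Chagny and Roche [5].

For strongly mixing curves, Masry [15] and Amiri and Thiam [1] recover the same count under a fast enough mixing rate and a bound on the probability that two curves fall in the same ball. Bouadjemi [3] adapts the recursion of Wolverton and Wagner [21] to the conditional distribution function, dividing each kernel term by its expectation. The only dependence hypothesis displayed in [3] is $\alpha(n)\le cn^{-a}$ for some $a>0$. This raises a basic question: under that hypothesis alone, how much are $n$ curves worth?

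Two known facts point in opposite directions. In finite dimension, summable mixing coefficients do not change the order of the integrated variance of a density estimator (Viennet [20], Rio [18, Chapter 1]). In infinite dimension, a set of tiny Gaussian measure can carry nearly all the mass of small balls around almost every centre (Preiss [17]; see [22] for a spectral criterion). A mixing condition says little about how visits to such a set cluster in time.

Our contribution is an answer at almost every curve. We replace $\phi_x(r)$ by a weighted version $\Phi_x(r)$. The same weights define both an estimator and a least favourable Markov chain. The resulting upper and lower bounds match whenever small ball probabilities decay faster than every power. In general, $\Phi_x(r)$ lies between $\phi_x(r/2)$ and $\phi_x(r)$ up to logarithmic factors, whatever the value of $a$. For Gaussian curves in a Hilbert space with polynomially decaying eigenvalues, we compute the exact minimax risk. Worst-case dependence then costs a power of $n$ for every $a$, but the exponent that remains is bounded away from zero. At nearly optimal bandwidths, the estimator of [3] can converge to a wrong limit.

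Like the normalizing expectations in [3], our weights use the marginal law of the curves. They also use $a$. We do not study their estimation from data.

Section 2 defines the weights and the estimator. Section 3 states the theorems and reduces them to lemmas, which are proved in the Appendix.

## 2. MODEL AND NOTATIONS

**Definition 2.1.** The strong mixing coefficients of a strictly stationary sequence $(Z_i)$ are
$$\alpha(n)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_i,\,i\le k),\ B\in\sigma(Z_i,\,i\ge k+n),\ k\ge1\}.$$

The pairs $(X_i,Y_i)$ take values in $\mathcal F\times\mathbb R$. Here $(\mathcal F,d)$ is a separable semi metric space: $d$ satisfies the axioms of a metric, except that distinct points may be at distance zero. Let $\mu$ be the law of $X_1$, and put
$$B(x,r)=\{z:d(x,z)<r\},\qquad \phi_x(r)=\mu(B(x,r)),\qquad F^x(y)=\mathbb P(Y_1\le y\mid X_1=x).$$
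We fix $y$ and take $x$ in the support of $\mu$, which has full measure. "Almost every" refers to $\mu$.

**Definition 2.2.** Fix $a>0$ and $r>0$. Put $w^{(0)}=1$ and
$$w^{(k+1)}(z)=\min\Bigg\{1,\ \Bigg(\int_{B(z,r)}\frac{\mu(dx)}{\int_{B(x,r)}w^{(k)}d\mu}\Bigg)^{-1/(1+a)}\Bigg\}.$$
The right side is nondecreasing in $w^{(k)}$, and $w^{(1)}\le w^{(0)}$. Hence $w^{(k)}$ decreases to a limit $w_r$. The *effective small ball probability* is
$$\Phi_x(r)=\int_{B(x,r)}w_r\,d\mu .$$

A curve thus receives a small weight when many other curves rely on it as a neighbour. The iteration is a truncated form of the scaling algorithm for unbalanced optimal transport [6].

We use the radii $r_j=e^{-\sqrt j}$, $j\ge1$, for which $r_{j+1}/r_j\to1$. Given bandwidths $h_i,b_i$, a kernel $K$ and a distribution function $H$, set
$$K_i=K\big(h_i^{-1}d(x,X_i)\big)\,w_{h_i}(X_i),\qquad H_i=H\big(b_i^{-1}(y-Y_i)\big),$$
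$$\widehat F_N=\frac1n\sum_{i=1}^n\frac{K_iH_i}{EK_i},\qquad \widehat F_D=\frac1n\sum_{i=1}^n\frac{K_i}{EK_i},\qquad \widehat F^x(y)=\frac{\widehat F_N}{\widehat F_D},\tag{2.1}$$
with $0/0=0$. Both sums can be updated recursively. Replacing $w_{h_i}$ by $1$ gives the estimator of [3], which we call *unweighted*.

We write
$$\kappa_r(x,z)=\frac{w_r(z)\,\mathbb 1\{d(x,z)<r\}}{\Phi_x(r)},\qquad \delta=\min(a,1),\qquad p=1+\delta .$$
The letters $C,C'$ denote positive constants that may change from line to line, and $\mathrm{KL}$ denotes relative entropy.

## 3. THE MAIN RESULTS

We use the following assumptions.

**(H1)** $(X_i,Y_i)$ is strictly stationary, $X_1$ has law $\mu$, and $\alpha(n)\le cn^{-a}$ for all $n\ge1$.

**(H2)** For fixed $L>0$ and $\beta_1,\beta_2\in(0,1]$, and all $z,z',t,t'$,
$$|F^z(t)-F^{z'}(t')|\le L\big(d(z,z')^{\beta_1}+|t-t'|^{\beta_2}\big).$$

**(H3)** $K$ is measurable, $C\mathbb 1_{[0,1)}\le K\le C'\mathbb 1_{[0,1)}$, and $m_H=\int|t|^{\beta_2}dH(t)<\infty$.

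**(H4)** $b_i>0$ and $h_i=r_{j_i}$, where $j_1\le j_2\le\cdots$. The bandwidths are nonrandom, but may depend on $x$.

A *design* $\mathbf X$ is the law of the sequence $(X_i)$ in a process satisfying (H1). Let $\mathcal P(\mathbf X)$ be the class of processes with this design that satisfy (H1) and (H2). The minimax risk at $x$ is
$$\mathcal R_n(x,\mathbf X)=\inf_T\ \sup_{\mathcal P(\mathbf X)}E|T-F^x(y)|,$$
where $T$ ranges over all estimators based on $n$ observations. We write $\mathcal R_n^{\rm iid}(x)$ for the minimax risk over independent pairs satisfying (H2) with marginal $\mu$.

**Theorem 3.1.** *(i) Assume (H3). For every design $\mathbf X$ there is an almost everywhere finite function $C(x)$ such that, for all processes in $\mathcal P(\mathbf X)$, all bandwidths satisfying (H4) and all $n\ge3$,*
$$E|\widehat F^x(y)-F^x(y)|\le\frac Ln\sum_{i=1}^n\big(h_i^{\beta_1}+m_Hb_i^{\beta_2}\big)+C(x)\,\varepsilon_n(x),$$
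*where*
$$\varepsilon_n(x)=\Bigg(\frac{(j_n\log n)^{5/\delta}}{n\min_{i\le n}\Phi_x(h_i)}+n^{-\delta/4}\Bigg)^{\delta/(1+\delta)}.$$

*(ii) Let $c\ge4(3a)^a$. There is a Markov design $\mathbf X^*$, depending only on $\mu$ and $a$, such that for all $x$, $n$ and $j$ with $Lr_j^{\beta_1}\le1/2$,*
$$\mathcal R_n(x,\mathbf X^*)\ge Lr_j^{\beta_1}\big(1-\phi_x(r_j)-nj^{2/a}\Phi_x(r_j)\big).$$

**Corollary 3.2.** *Let $c\ge4(3a)^a$ and $0<\epsilon<1$. Suppose that $\log\phi_x(r)/\log r\to\infty$ as $r\to0$, for almost every $x$. Then, as $j\to\infty$:*

- *for every design and almost every $x$, $\ \mathcal R_n(x,\mathbf X)\le(1+o(1))Lr_j^{\beta_1}$ uniformly in $n\ge\Phi_x(r_j)^{-1-\epsilon}$;*
- *for almost every $x$, $\ \mathcal R_n(x,\mathbf X^*)\ge(1-o(1))Lr_j^{\beta_1}$ uniformly in $n\le\Phi_x(r_j)^{-1+\epsilon}$.*

The next theorem describes $\Phi_x$ for an arbitrary $\mu$. Put
$$J_a(r)=\inf_\pi\Big\{\mathrm{KL}(\pi\,|\,\mu\otimes\mu)+\frac1a\,\mathrm{KL}(\pi_Z\,|\,\mu)\Big\}.$$
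The infimum runs over the laws $\pi$ of pairs $(X,Z)$ with $X\sim\mu$ and $d(X,Z)<r$ almost surely, and $\pi_Z$ is the law of $Z$. This is a penalized form of the rate-distortion-perception function of Blau and Michaeli [2], with the penalty set by the mixing exponent.

**Theorem 3.3.** *(i) For almost every $x$ there is $c(x)>0$ such that, for all $j$,*
$$c(x)\,j^{-2-2/a}\,\phi_x(r_j/2)\le\Phi_x(r_j)\le\phi_x(r_j).$$
*Consequently, under (H1)–(H4), the estimator (2.1) is consistent at almost every $x$ for which $h_n,b_n\to0$, $\log(1/h_n)=O(\log n)$ and $n\phi_x(h_n/2)/(\log n)^{23/\delta}\to\infty$.*

*(ii) For every $r>0$,*
$$J_a(r)\le\int\log\frac1{\Phi_x(r)}\,\mu(dx)\le J_a(r)+\frac{\log2}a .$$

We now specialize to Gaussian curves.

**(H5)** $\mathcal F$ is a Hilbert space with its norm distance. The law $\mu$ is centred Gaussian, with positive covariance eigenvalues $\lambda_l\sim Al^{-\gamma}$, where $A>0$ and $\gamma>1$.

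For $s>0$, let $\eta=\eta_a(s)$ be the root in $(1/2,1)$ of
$$\frac{(s+\eta)^2}{s^2+s+\eta}=1+a(1-\eta).\tag{3.1}$$
The root exists and is unique, because the left side increases in $\eta$, is below $1$ at $\eta=1/2$, and is above $1$ at $\eta=1$. Put $\eta_\infty=1$. For $0<a\le\infty$, define
$$e_a(s)=\frac{s+\eta+\eta^2}{(s+\eta)^2},\qquad I_a=\int_0^\infty e_a(s)\,s^{-1/\gamma}ds,$$
$$D_a=\frac{\gamma-1}2A^{1/(\gamma-1)}\Big(\frac{I_a}\gamma\Big)^{\gamma/(\gamma-1)},\qquad \theta(a)=\frac{D_\infty}{D_a}=\Big(\frac{I_\infty}{I_a}\Big)^{\gamma/(\gamma-1)} .$$

**Theorem 3.4.** *Assume (H3), (H5) and $c\ge4(3a)^a$.*

*(i) For every design and almost every $x$,*
$$\mathcal R_n(x,\mathbf X)\le(1+o(1))\,L\Big(\frac{D_a}{\log n}\Big)^{\beta_1(\gamma-1)/2}.$$
*Equality holds for $\mathbf X^*$, and $\mathcal R_n(x,\mathbf X^*)\sim\mathcal R^{\rm iid}_{\lfloor n^{\theta(a)}\rfloor}(x)$ for almost every $x$.*

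*(ii) The function $\theta$ is strictly increasing, tends to $1$ as $a\to\infty$, and has a positive limit as $a\to0$. For $\gamma=2$, which includes Brownian motion in $L^2[0,1]$, this limit is $9\Gamma(1/4)^4/(512\pi)$.*

*(iii) Take $b_n=1/n$ and $h_n\sim(D_\infty/(\vartheta\log n))^{(\gamma-1)/2}$ in (H4). Then $\phi_x(h_n)=n^{-\vartheta+o(1)}$ almost everywhere. There is $q>0$, depending only on $\gamma$, such that $a/(a+q)<\theta(a)$ and the following hold.*

- *If $0<\vartheta<\theta(a)$, then for every design and almost every $x$, the maximal risk of (2.1) is at most $(1+o(1))Lh_n^{\beta_1}$.*
- *If $a/(a+q)<\vartheta<1$, there is a process satisfying (H1) and (H2), with $F^x(y)\equiv1/2$, for which the unweighted estimator tends to $1$ in probability at almost every $x$.*

**Proof of Theorem 3.1.** (i) Write $F=F^x(y)$ and $\widehat F=\widehat F^x(y)$. We have
$$\widehat F-F=(\widehat F_N-F\widehat F_D)+(\widehat F-F)(1-\widehat F_D),\qquad|\widehat F-F|\le1.\tag{3.2}$$
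Since $E[H_i\mid X_i]=\int F^{X_i}(y-b_it)\,dH(t)$, assumption (H2) bounds $|E(\widehat F_N-F\widehat F_D)|$ by the first term in the statement. Moreover $E\widehat F_D=1$, and $K_i/EK_i\le C\kappa_{h_i}(x,X_i)$ by (H3). Lemma 3.7 below therefore bounds the fluctuations of both $\widehat F_N-F\widehat F_D$ and $\widehat F_D$.

(ii) Let $v=\inf_jj^{2/a}w_{r_j}\le1$. Lemma 3.5 gives $\int v^{-a}d\mu\le2\sum j^{-2}\le4$. Let $(X_i,U_i)$ be the chain of Lemma 3.8 with invariant law $\mu\otimes\mathrm{Unif}[0,1]$ and refresh probability $v(X_i)$. Its first component is $\mathbf X^*$.

Put $\Lambda=L^{-1/\beta_2}$ and $\psi(z)=L(r_j^{\beta_1}-d(x,z)^{\beta_1})_+$. Let $F_\pm^z$ be the mixture of the uniform laws on $[y-\Lambda,y]$ and $[y,y+\Lambda]$, with weight $1/2\pm\psi(z)$ on the first. Both families satisfy (H2), because $\beta_1,\beta_2\le1$ and the densities are at most $1/\Lambda$.

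Let $Y_i^\pm$ be the $U_i$-quantile of $F_\pm^{X_i}$. Both resulting processes belong to $\mathcal P(\mathbf X^*)$. Their samples coincide if no $X_i$ with $i\le n$ lies in $B(x,r_j)$, whereas $F_+^x(y)-F_-^x(y)=2Lr_j^{\beta_1}$. By Lemma 3.8, the probability of a visit to this ball is at most $\phi_x(r_j)+nj^{2/a}\Phi_x(r_j)$. The bound follows. □

*Remark.* It matters that the design is fixed before the curve $x$. For a prescribed $x$, take $v^{-a}=1+\sum_jj^{-2}\mathbb 1_{B(x,r_j)}/\phi_x(r_j)$ in the proof above. The lower bound then holds with $\phi_x(r_j)^{1+1/a}$ in place of $\Phi_x(r_j)$. At that curve the exponent can fall to $a/(1+a)$.

**Proof of Corollary 3.2.** Apply Theorem 3.1(i) with the constant bandwidths $h_i=r_j$ and $b_i=r_j^{2\beta_1/\beta_2}$. We have $n\Phi_x(r_j)\ge n^{\epsilon/(1+\epsilon)}$, and $n\ge1/\phi_x(r_j)$ eventually exceeds every power of $1/r_j$. Hence $j\le\log^2n$ eventually, and $\varepsilon_n(x)=o(r_j^{\beta_1})$. For the lower bound, use Theorem 3.1(ii) and $nj^{2/a}\Phi_x(r_j)\le j^{2/a}\phi_x(r_j)^\epsilon\to0$. □

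**Proof of Theorem 3.3.** (i) The upper bound follows from $w_r\le1$. If $x\in B(z,r/2)$, then $B(z,r/2)\subset B(x,r)$. Therefore
$$\int w_r(x)\frac{\phi_x(r/2)}{\Phi_x(r)}\,\mu(dx)=\int\mu(dz)\int_{B(z,r/2)}\frac{w_r(x)}{\Phi_x(r)}\,\mu(dx)\le1 .$$
Hölder's inequality and Lemma 3.5 give $\int(\phi_x(r/2)/\Phi_x(r))^{a/(1+a)}\mu(dx)\le2$. The lower bound now follows from Markov's inequality and the Borel–Cantelli lemma. Consistency follows from Theorem 3.1(i), since $j_n=O(\log^2n)$.

(ii) Let $\pi$ be admissible with finite cost. Let $k$ be its density and $g$ the density of $\pi_Z$. Then, $\pi$-almost surely,
$$-\log\Phi_x(r)=\log k+\frac1a\log g+\log\frac{\kappa_r}k+\frac1a\log\frac{w_r^{-a}}g .$$
By Jensen's inequality and Lemma 3.5, the last two terms have means at most $0$ and $(\log2)/a$. This proves the upper bound.

For the lower bound, take $k=\kappa_r$. Lemma 3.5 gives $g\le w_r^{-a}$, so $\log k+a^{-1}\log g\le-\log\Phi_x(r)$. Integrate with respect to $\pi$. □

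**Proof of Theorem 3.4.** Part (ii) and the inequality $a/(a+q)<\theta(a)$ are contained in Lemma 3.10.

*Upper bounds.* With the bandwidths of (iii), Lemma 3.9 gives, almost everywhere,
$$\phi_x(h_n)=n^{-\vartheta+o(1)},\qquad \min_{i\le n}\Phi_x(h_i)=n^{-\vartheta/\theta(a)+o(1)}.$$
If $\vartheta<\theta(a)$, then $\varepsilon_n(x)$ decays as a power of $n$, while $n^{-1}\sum_{i\le n}h_i^{\beta_1}\sim h_n^{\beta_1}$. This proves the first assertion of (iii). Letting $\vartheta\uparrow\theta(a)$ along a sequence gives the upper bound in (i).

*Lower bound.* Apply Theorem 3.1(ii) with $r_j\sim(1-\epsilon)(D_a/\log n)^{(\gamma-1)/2}$. By Lemma 3.9, $nj^{2/a}\Phi_x(r_j)\to0$. Then let $\epsilon\downarrow0$.

*Independent data.* For the unweighted estimator, both sums in (3.2) have variance at most $C/(n\phi_x(h_n))$. In the lower bound, the probability of a visit is at most $n\phi_x(r_j)$. The same two arguments give $\mathcal R_n^{\rm iid}(x)\sim L(D_\infty/\log n)^{\beta_1(\gamma-1)/2}$, which completes (i).

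*The unweighted estimator.* Choose $0<q'<q$ with $\vartheta(1+q'/a)>1$, and take $S_j$ and $G_j$ from Lemma 3.10. Define
$$v(z,u)^{-a}=1+\mathbb 1\{u>1/2\}\sum_jj^{-2}e^{q'G_j}\mathbb 1_{S_j}(z).$$
Let $(X_i,U_i)$ be the corresponding chain of Lemma 3.8, with invariant law $\mu\otimes\mathrm{Unif}[0,1]$. Put $Y_i=y+\Lambda(U_i-1/2)$. Then (H1) and (H2) hold, and $F^x(y)=1/2$.

Let $k_i$ be the unweighted kernel term divided by its expectation. Since $X_i$ and $U_i$ are independent, $E\,k_i|H_i-\mathbb 1\{U_i\le1/2\}|\to0$. It suffices to prove that, in probability,
$$\frac1n\sum_{i\le n}k_i\mathbb 1\{U_i>1/2\}\to0,\qquad \frac1n\sum_{i\le n}k_i\mathbb 1\{U_i\le1/2\}\to\frac12 .$$

In the first average, the terms with $i\le n/\log n$ contribute $o(1)$ in mean. By Lemma 3.10, so do those with $X_i\notin S_{j_i}$. Any other nonzero term requires a visit to $(B(x,r_j)\cap S_j)\times(1/2,1]$ for some $j=j_i$ with $n/\log n<i\le n$. There are $n^{o(1)}$ such values of $j$. By Lemma 3.8, each corresponding visit has probability at most
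$$\phi_x(r_j)\big(1+nj^{2/a}e^{-q'G_j/a}\big)=n^{-\vartheta+o(1)}+n^{1-\vartheta(1+q'/a)+o(1)}.$$
This proves the first limit.

The second average has mean $1/2$. Let $P$ be the transition operator of the chain. Since $v=1$ on $\{u\le1/2\}$, we have $P(k_i\mathbb 1_{\{u\le1/2\}})=P\mathbb 1_{\{u\le1/2\}}$. By reversibility, the covariance of two distinct terms $i,i'$ equals that of $\mathbb 1\{U_i\le1/2\}$ and $\mathbb 1\{U_{i'}\le1/2\}$. It is therefore at most $c|i-i'|^{-a}$. Each term has variance at most $C/\phi_x(h_n)=o(n)$. Chebyshev's inequality gives the second limit. □

The theorems thus rest on the following lemmas.

**Lemma 3.5.** *For every $r>0$,*
$$\int w_r^{-a}d\mu\le2,\qquad w_r(z)^{1+a}\int_{B(z,r)}\frac{\mu(dx)}{\Phi_x(r)}\le1\quad\text{for almost every }z.\tag{3.3}$$
*For every measurable $v>0$,*
$$\int\Bigg(\frac{\Phi_x(r)}{\int_{B(x,r)}v\,d\mu}\Bigg)^a\mu(dx)\le\int v^{-a}d\mu.\tag{3.4}$$

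**Lemma 3.6.** *Put $\bar\kappa_{r,m}(x)=m^{-1}\sum_{i\le m}\kappa_r(x,X_i)$. Under (H1), for $m=2^\ell$ with $\ell\ge1$,*
$$\int\big(m\Phi_x(r)\big)^\delta\,E|\bar\kappa_{r,m}(x)-1|^p\,\mu(dx)\le C\ell^3,$$
*where $C$ depends only on $a$ and $c$.*

**Lemma 3.7.** *For every design there is an almost everywhere finite $C(x)$ with the following property. Under (H1) and (H4), if $W_i$ is a function of $(X_i,Y_i)$ with $|W_i|\le\kappa_{h_i}(x,X_i)$, then for $n\ge3$,*
$$E\Big|\frac1n\sum_{i=1}^n(W_i-EW_i)\Big|\le C(x)\,\varepsilon_n(x).$$

**Lemma 3.8.** *Let $\lambda$ be a probability measure, and let $0<v\le1$ almost everywhere, with $\int v^{-a}d\lambda\le4$. Consider the chain that stays at its current state $\xi$ with probability $1-v(\xi)$, and otherwise draws a new state from $\nu=v\lambda/\int v\,d\lambda$. Started from $\lambda$, it is stationary and reversible, and $\alpha(n)\le4(3a)^an^{-a}$. It visits a set $S$ at one of the times $1,\dots,n$ with probability at most $\lambda(S)+n\int_Sv\,d\lambda$.*

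**Lemma 3.9.** *Assume (H5). Let $0<a\le\infty$, with $\Phi_x=\phi_x$ when $a=\infty$. For almost every $x$,*
$$-\log\Phi_x(r_j)\sim D_a\,r_j^{-2/(\gamma-1)}.$$

**Lemma 3.10.** *Assume (H5), and put $G_j=D_\infty r_j^{-2/(\gamma-1)}$. Then Theorem 3.4(ii) holds. There is $q>0$, depending only on $\gamma$, such that $a/(a+q)<\theta(a)$ for all $a>0$. For each $q'\in(0,q)$ there are Borel sets $S_j$ with*
$$\mu(S_j)\le e^{-q'G_j},\qquad \frac{\mu(B(x,r_j)\setminus S_j)}{\phi_x(r_j)}\to0\quad\text{for almost every }x .$$

## 4. APPENDIX

**Proof of Lemma 3.5.** Let $T_k(z)$ be the integral over $B(z,r)$ in Definition 2.2. If $w^{(k)}>0$ almost everywhere, Tonelli's theorem gives $\int w^{(k)}T_k\,d\mu=1$. Thus $T_k<\infty$ and $w^{(k+1)}>0$ almost everywhere. Moreover,
$$(w^{(k+1)})^{-a}=\max(1,w^{(k+1)}T_k)\le1+w^{(k)}T_k .$$
Hence $\int(w^{(k+1)})^{-a}d\mu\le2$ for all $k$. Monotone convergence gives the first part of (3.3). Since $T_k(z)$ increases to $\int_{B(z,r)}\Phi_x(r)^{-1}\mu(dx)$, the second part is the limit of $(w^{(k+1)})^{1+a}T_k\le1$.

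By Hölder's inequality,
$$\Phi_x(r)^{1+a}\le\Big(\int_{B(x,r)}v\,d\mu\Big)^a\int_{B(x,r)}w_r^{1+a}v^{-a}d\mu .$$
Divide by $\Phi_x(r)(\int_{B(x,r)}v\,d\mu)^a$, integrate in $x$, and apply (3.3). This gives (3.4). □

**Proof of Lemma 3.6.** We use the covariance inequality of Merlevède, Peligrad and Utev [16]. Let $V,V'$ be square integrable random elements of a separable Hilbert space, and let $\alpha$ be the mixing coefficient between the σ-algebras they generate. Then
$$|E\langle V,V'\rangle-\langle EV,EV'\rangle|\le18\int_0^\alpha Q_{\|V\|}(u)\,Q_{\|V'\|}(u)\,du,\tag{4.1}$$
where $Q$ denotes the decreasing quantile function.

Regard $V(z)=\Phi_\cdot(r)^{\delta/p}\kappa_r(\cdot,z)$ as an element of $L^p(\mu)$. By (3.3),
$$\|V(z)\|_p^p=w_r(z)^p\int_{B(z,r)}\frac{\mu(dx)}{\Phi_x(r)}\le w_r(z)^{\delta-a}.\tag{4.2}$$
We must show that $E\|\sum_{i\le m}(V(X_i)-EV(X_i))\|_p^p\le Cm\ell^3$.

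*Case $a\ge1$.* Here $p=2$. Put $Q=Q_{\|V(X_1)\|}$. Summing (4.1) over all pairs bounds the second moment by
$$Cm\int_0^1\min\{m,\,1+(c/u)^{1/a}\}\,Q(u)^2du .$$
The first factor of the integrand has $L^a$ norm at most $C\ell^{1/a}$. By (4.2) and (3.3), $Q^2$ has $L^{a/(a-1)}$ norm at most $2$. This includes the $L^\infty$ norm when $a=1$. Hölder's inequality concludes this case.

*Case $a<1$.* Here $p=1+a<2$ and $\|V(z)\|_p\le1$. Let $(X_i')$ be an independent copy of $(X_i)$, and put $\xi_i=V(X_i)-V(X_i')$. The mixing coefficients of $(\xi_i)$ are at most $2cn^{-a}$ (see [4, Section 5]). By Jensen's inequality, it suffices to bound
$$M(m)=\Big(E\Big\|\sum_{i\le m}\xi_i\Big\|_p^p\Big)^{1/p}.$$

To apply (4.1), we use Schoenberg's embedding [19]. Put $\Theta(f)(x,t)=e^{\mathrm itf(x)}-1$, viewed in the real Hilbert space $L^2(\mu\otimes c_pt^{-1-p}dt;\mathbb C)$, where $t>0$. For a suitable constant $c_p$, we have $\|\Theta(f)-\Theta(f')\|^2=\|f-f'\|_p^p$. Hence
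$$\|f+f'\|_p^p=\|f\|_p^p+\|f'\|_p^p-2\langle\Theta(f),\Theta(-f')\rangle .$$

Let $S,S'$ be the sums of the $\xi_i$ over two blocks of length $n$ separated by $g$ indices. Both have symmetric laws. Thus $E\Theta(S)$ and $E\Theta(-S')$ are real nonpositive functions, and their inner product is nonnegative. Both $\|\Theta(S)\|^2$ and $\|\Theta(-S')\|^2$ are at most $(2n)^p$, so (4.1) gives
$$E\|S+S'\|_p^p\le2M(n)^p+Cg^{-a}n^p .$$
Closing the gap adds one sum of $g$ terms and removes another. Therefore
$$M(2n)\le\big(2M(n)^p+Cg^{-a}n^p\big)^{1/p}+2M(g).\tag{4.3}$$

We iterate dyadically, as Ibragimov [12] does for variances under ρ-mixing. Put $A_k=\max_{0\le i\le k}2^{-i}M(2^i)^p$, and choose $k_0$ with $\ell^p\le2^{k_0}<2\ell^p$. The bound $M(n)\le2n$ gives $A_{k_0}\le C\ell^{pa}$. For $k\ge k_0$, apply (4.3) with $n=2^k$ and $g=2^{k-k_0}$ to obtain
$$A_{k+1}\le(1+2/\ell)^p\,(A_k+C\ell^{pa}).$$
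Thus $A_\ell\le C\ell^{1+pa}\le C\ell^3$. □

**Proof of Lemma 3.7.** By Lemma 3.6, the function
$$\Xi(x)=1+\sum_{j,\ell\ge1}j^{-2}\ell^{-5}\big(2^\ell\Phi_x(r_j)\big)^\delta E|\bar\kappa_{r_j,2^\ell}(x)-1|^p$$
is integrable. It depends on the process only through its design. Fix $x$ with $\Xi(x)<\infty$, and put
$$N=\frac{n\min_{i\le n}\Phi_x(h_i)}{(j_n\log n)^{5/\delta}} .$$
Since $E|W_i|\le1$, we may assume $N>4$.

Choose $m=2^\ell$ with $n/(j_nN)<m\le2n/(j_nN)$. Then $1\le\ell\le2\log n$, and $(m\Phi_x(h_i))^\delta\ge j_n^4\log^5n$ for $i\le n$. Consequently
$$E\,\bar\kappa_{h_i,m}(x)^p\le C\,\Xi(x),\qquad i\le n.\tag{4.4}$$

Cut $\{1,\dots,n\}$ into $M=\lfloor n/m\rfloor\ge N/4$ blocks of length $m$ and a remainder. Discard the remainder and the blocks on which $h_i$ is not constant. At most $j_nm$ terms are discarded, and they contribute at most $4/N$.

Let $A_k$ be the average of the $W_i$ over a retained block $k$. By stationarity and (4.4), $E|A_k|^p\le C\Xi(x)$. Let $\tilde A_k$ be $A_k$ clipped to $[-T,T]$. Then
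$$E|A_k-\tilde A_k|\le C\Xi(x)T^{1-p},\qquad E\tilde A_k^2\le C\Xi(x)T^{2-p}.$$
For $|k-k'|\ge2$, the covariance inequality for bounded variables gives
$$|\mathrm{cov}(\tilde A_k,\tilde A_{k'})|\le4T^2\alpha\big(m(|k-k'|-1)\big).$$
Since $\alpha(k)\le ck^{-\delta/2}$ and $Mm\ge n/2$, we have $M^{-1}\sum_{k=1}^M\alpha(km)\le Cn^{-\delta/2}$. The retained blocks therefore contribute at most
$$C\,\Xi(x)\Big(T^{1-p}+(T^{2-p}/N)^{1/2}+Tn^{-\delta/4}\Big).$$
With $T^p=\min(N,n^{\delta/4})$, each of the three terms is at most $\varepsilon_n(x)$. □

**Proof of Lemma 3.8.** Chains of this type appear in Doukhan, Massart and Rio [9]. We bound the mixing rate by Liggett's method [13].

The transition operator $Pf=(1-v)f+v\,\nu(f)$ is self-adjoint and nonnegative on $L^2(\lambda)$, and
$$\langle f,(I-P)f\rangle=\int v\,(f-\nu(f))^2d\lambda .$$
If $0\le f\le1$, Hölder's inequality gives
$$\mathrm{Var}_\lambda f\le\int(f-\nu(f))^2d\lambda\le4^{1/(1+a)}\langle f,(I-P)f\rangle^{a/(1+a)}.$$
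Put $V_k=\mathrm{Var}_\lambda(P^kf)$. Since $I-P^2\ge I-P$, we obtain $V_k-V_{k+1}\ge4^{-1/a}V_k^{1+1/a}$. By convexity, $V_k^{-1/a}$ increases by at least $4^{-1/a}/a$ at each step. Hence $V_k\le4(a/k)^a$.

By the Markov property and reversibility, the covariance of two events in Definition 2.1 has the form $\mathrm{cov}_\lambda(P^{\lfloor n/2\rfloor}f,P^{\lceil n/2\rceil}f')$ with $0\le f,f'\le1$. For $n\ge2$, its absolute value is at most $4(3a/n)^a$. For $n=1$, use $\alpha(1)\le1/4\le4(3a)^a$.

Finally, a first visit to $S$ after time $1$ requires a new draw in $S$. At any given time this has probability $\int_Sv\,d\lambda$. □

**Proof of Lemma 3.9.** The case $a=\infty$ is the known asymptotic behaviour of randomly centred small balls (Dereich [7]; see also [8]). The proof below includes it, with $1/a=0$ and $w_r=1$.

*Step 1: one coordinate.* Fix $s>0$ and put
$$\tau=\frac1{s+\eta},\qquad\rho=\frac s{s+\eta},\qquad\sigma^2=\rho^2+\tau .$$
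Let $U\sim\mathcal N(0,1)$, and let $V$ have law $\mathcal N(\rho U,\tau)$ given $U$. Then $E(U-V)^2=e_a(s)\le4/(1+s)$. With respect to the standard Gaussian laws, $(U,V)$ and $V$ have densities $k_s$ and $g_s$, where
$$\log k_s(u,v)=\frac{v^2}2-\frac{(v-\rho u)^2}{2\tau}-\frac{\log\tau}2,\qquad \log g_s(v)=\frac{v^2}2(1-\sigma^{-2})-\log\sigma .$$
For finite $a$, equation (3.1) says that $\sigma^{-2}=1+a(1-\eta)$. The terms in $uv$ and $v^2$ therefore cancel in the following sum:
$$\log k_s(u,v)+\frac1a\log g_s(v)+\frac s2(u-v)^2=f_a(s)+\frac{\eta\rho}2(u^2-1).\tag{4.5}$$
This identity defines the constant $f_a(s)$.

Let $(U,V')$ be any nondegenerate Gaussian pair with $U\sim\mathcal N(0,1)$. Write $\mathcal K_2$ and $\mathcal K_1$ for the relative entropies of $(U,V')$ and $V'$ with respect to the standard Gaussian laws. Integrating (4.5), and using the nonnegativity of relative entropy, gives
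$$f_a(s)\le\mathcal K_2+\frac1a\mathcal K_1+\frac s2E(U-V')^2.\tag{4.6}$$
Equality holds exactly when $(U,V')$ has the law of $(U,V)$.

In particular $f_a\ge0$, and an independent standard $V'$ gives $f_a(s)\le s$. The pair associated with $s'$ gives $f_a(s)\le f_a(s')+(s-s')e_a(s')/2$. Since $e_a$ is continuous, it follows that $f_a(s)=\frac12\int_0^se_a\le2\log(1+s)$. Hence
$$\int_0^\infty f_a(u^{-\gamma})\,du=\frac{I_a}2,\qquad\int_0^\infty u^{-\gamma}e_a(u^{-\gamma})\,du=\frac{I_a}\gamma .\tag{4.7}$$

*Step 2: all coordinates.* For $t>0$, put $s_l=t\lambda_l$ and $N=(At)^{1/\gamma}$. Take independent pairs $(U_l,V_l)$ as in Step 1, with $s=s_l$. Let $X$ and $Z$ have coordinates $\sqrt{\lambda_l}U_l$ and $\sqrt{\lambda_l}V_l$ in the eigenbasis, so that $X\sim\mu$.

The relative entropies of the pairs sum to at most $\sum f_a(s_l)\le\sum s_l<\infty$. By Kakutani's theorem, $(X,Z)$ has a positive density $k=\prod k_{s_l}$ with respect to $\mu\otimes\mu$, and $Z$ has a positive density $g=\prod g_{s_l}$ with respect to $\mu$. Summing (4.5) gives, almost everywhere,
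$$k(x,z)\,g(z)^{1/a}\,e^{t\|x-z\|^2/2}=e^{\Psi(x)},\qquad\Psi(X)=\sum_l\Big(f_a(s_l)+\frac{\eta_l\rho_l}2(U_l^2-1)\Big).\tag{4.8}$$
As $t\to\infty$, dominated convergence and (4.7) give
$$E\Psi(X)\sim\frac{NI_a}2,\qquad E\,t\|X-Z\|^2\sim\frac{NI_a}\gamma .$$
After centring, both variables have the form $\sum c_l(\zeta_l^2-1)$, with independent standard normal $\zeta_l$ and $|c_l|\le4\min(1,s_l)$. Thus $\sum c_l^2\le CN$. For fixed $\epsilon>0$ and large $N$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_lc_l(\zeta_l^2-1)\Big|>\epsilon N\Big)\le2e^{-C'N},\tag{4.9}$$
where $C'$ depends on $\epsilon$.

*Step 3: the two bounds.* Fix $\epsilon\in(0,1)$. For small $r$, choose $t$ so that $tr^2=(1+\epsilon)NI_a/\gamma$. Then
$$\frac{\gamma-1}{2\gamma}NI_a=(1+\epsilon)^{1/(\gamma-1)}D_a\,r^{-2/(\gamma-1)}.\tag{4.10}$$
Call an event negligible if its probability is at most $Ce^{-C'N}$.

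By (4.8), $\int_{B(x,r)}g^{-1/a}d\mu\le e^{tr^2/2-\Psi(x)}$. Apply (3.4) with $v=g^{-1/a}$, and then Markov's inequality. Outside a negligible set of $x$,
$$\Phi_x(r)\le\exp\{\epsilon N+tr^2/2-\Psi(x)\}.$$
For $a=\infty$, this follows directly from (4.8).

In the other direction, (4.8) gives
$$\Phi_x(r)=e^{-\Psi(x)}E\Big[\mathbb 1\{\|x-Z\|<r\}\,w_r(Z)g(Z)^{1/a}e^{t\|x-Z\|^2/2}\,\Big|\,X=x\Big].$$
For finite $a$, (3.3) gives $E[w_r(Z)^{-a}/g(Z)]\le2$. Hence the event $w_r(Z)g(Z)^{1/a}<e^{-\epsilon N}$ is negligible. It is empty when $a=\infty$. By (4.9), outside another negligible event,
$$(1-\epsilon)NI_a/\gamma\le t\|X-Z\|^2<tr^2 .$$
By Markov's inequality, outside a negligible set of $x$, the union of these two exceptional events has conditional probability at most $1/2$. For such $x$,
$$\Phi_x(r)\ge\tfrac12\exp\{-\epsilon N+(1-\epsilon)NI_a/(2\gamma)-\Psi(x)\}.$$

Combining the two bounds with (4.9) for $\Psi$, we obtain
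$$\Big|-\log\Phi_x(r)-\frac{\gamma-1}{2\gamma}NI_a\Big|\le(3+I_a)\,\epsilon N$$
outside a negligible set. These exceptional probabilities are summable along $r_j$. The Borel–Cantelli lemma and (4.10), followed by $\epsilon\downarrow0$, finish the proof. □

**Proof of Lemma 3.10.** *Properties of $\theta$.* Let $a<a'\le\infty$. Apply (4.6) for $a'$ to the pair associated with $a$. That pair has $\sigma<1$, so $\mathcal K_1>0$ and $f_{a'}(s)<f_a(s)$. By (4.7), $\theta$ is strictly increasing.

As $a\to\infty$, $\eta_a(s)\to1$. As $a\to0$, it tends to the root of (3.1) with $a=0$. The bound $e_a(s)\le4/(1+s)$ shows that $I_a$ tends respectively to $I_\infty$ and to a finite $I_0$.

For $a=0$ we have $\sigma=1$, so $s=\rho/(1-\rho^2)$ and $e_0=2(1-\rho)$. When $\gamma=2$, integration by parts gives
$$I_0=4\int_0^1\sqrt{\frac\rho{1-\rho^2}}\,d\rho=\frac{8\sqrt2\,\pi^{3/2}}{\Gamma(1/4)^2},\qquad I_\infty=\int_0^\infty\frac{s+2}{(s+1)^2}\frac{ds}{\sqrt s}=\frac{3\pi}2 .$$
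Hence $(I_\infty/I_0)^2=9\Gamma(1/4)^4/(512\pi)$.

*The constant $q$.* From now on we use the pairs associated with $a=\infty$, for which $1-\sigma^2=s/(1+s)^2$. The relative entropy of $V$ is $\Delta(s)=(\sigma^2-1-\log\sigma^2)/2$. Put
$$q=\frac{2\gamma}{(\gamma-1)I_\infty}\int_0^\infty\Delta(u^{-\gamma})\,du\in(0,\infty).$$
Let $\theta=\theta(a)<1$. The pair associated with $(\infty,s)$ differs from the pair associated with $(a,s/\theta)$, because their ratios $\rho/\tau$ are $s$ and $s/\theta$. Thus (4.6) is strict:
$$f_a(s/\theta)<f_\infty(s)+\frac{\Delta(s)}a+\Big(\frac1\theta-1\Big)\frac{s\,e_\infty(s)}2 .$$
Put $s=u^{-\gamma}$ and integrate in $u$. By (4.7), the left side gives $\theta^{-1/\gamma}I_a/2=I_\infty/(2\theta)$. Rearranging yields $1/\theta-1<q/a$, as required.

*The sets $S_j$.* Choose $t$ so that $tr_j^2=NI_\infty/\gamma$. Then $G_j=(\gamma-1)NI_\infty/(2\gamma)$. Put $S_j=\{z:\log g(z)\ge q'G_j\}$. Markov's inequality gives $\mu(S_j)\le e^{-q'G_j}$.

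The variable $\log g(Z)$ has mean $\sum\Delta(s_l)\sim qG_j$. Its centred version has the form in (4.9), with $c_l=(\sigma_l^2-1)/2$. Hence $\mathbb P(Z\notin S_j)\le2e^{-C'N}$ for large $j$. By Markov's inequality and the Borel–Cantelli lemma, for almost every $x$ we eventually have $\mathbb P(Z\notin S_j\mid X=x)\le e^{-C'N/2}$.

By (4.9), also $\Psi(x)=NI_\infty/2+o(N)$ almost everywhere. Now (4.8) gives
$$\mu(B(x,r_j)\setminus S_j)\le e^{tr_j^2/2-\Psi(x)}\,\mathbb P(Z\notin S_j\mid X=x)\le e^{-G_j-C'N/2+o(N)}.$$
Lemma 3.9 gives $\phi_x(r_j)=e^{-G_j+o(N)}$, so the ratio tends to zero. □
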